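\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\gh}{\hat{\mathbf{g}}}
\newcommand{\x}[1]{\mathbf{x}^{(#1)}}
\newcommand{\pc}[1]{\mathbf{c}^{(#1)}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\fu}{\boldsymbol{u}}
\newcommand{\fv}{\boldsymbol{v}}
\newcommand{\fw}{\boldsymbol{w}}
\newcommand{\fgam}{\boldsymbol{\gamma}}
\newcommand{\fphi}{\boldsymbol{\phi}}
\newcommand{\fpsi}{\boldsymbol{\psi}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{Identifiability of Deep Generalized Canonical Correlation Analysis by a Single Projection}
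\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep generalized canonical correlation analysis looks for a representation that can be computed from each of several views. Karakasis and Sidiropoulos showed that, for conditionally independent views, the representation that best reconstructs the views is an invertible function of their common latent vector, under suitable assumptions. Their proof first describes all encoders that agree, and then solves a reduced problem over that description. In this work, we give a shorter proof that needs neither stage. The main idea is to append the representation to the view that is being reconstructed. This does not change the cost, and one application of the orthogonality principle then determines the representation and the reconstruction together. The proof also removes a nonsingularity condition used in the original argument. As a by-product, we find that the penalized criterion used in practice has the same population solutions as the constrained one.
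\end{abstract}

\begin{IEEEkeywords}
Generalized Canonical Correlation Analysis, Identifiability, Conditional Independence, Orthogonality Principle
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} one phenomenon is recorded in several ways, the part that the recordings share is often the part of interest. Canonical Correlation Analysis (CCA) \cite{hotelling} extracts it from two views by linear maps. Deep CCA \cite{andrew} and Deep Generalized CCA (DGCCA) \cite{benton} use nonlinear encoders instead, for two and for many views, respectively. With such freedom, two questions arise about a learned representation. Does it contain \emph{only} common information, and does it contain \emph{all} of it?

Karakasis and Sidiropoulos \cite{ks} proposed a DGCCA criterion in which the encoders must agree and their common output must reconstruct the views as well as possible. Their main result, \cite[Theorem~1]{ks}, gives conditions under which both questions have a positive answer. Its proof treats the two questions in turn, by different methods.

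In this work, we show that one method answers both. We stack the representation on top of a view, and regard the result as a signal to be estimated from another view. The mean squared error (MSE) of this estimation problem is a term of the original cost. The whole theorem then follows from the uniqueness of the minimum MSE (MMSE) estimator. The complete proof consists of one lower bound and one upper bound on the optimal cost.

\section{Background and Related Prior Work}

In this section, we recall the model and the criterion of \cite{ks}, and then review the arguments closest to ours.

\subsection{Multiview Generative Model and Criterion}

Let $K\geq 2$ and $[K]:=\{1,\ldots,K\}$. The views are generated from a common random vector $\g\in\R^F$ and private random vectors $\pc{k}\in\R^{L_k}$ as
\begin{equation}
\x{k}=\fv_k\big(\g,\pc{k}\big)\in\R^{D_k},\qquad k\in[K],
\label{model}
\end{equation}
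where the $\fv_k$ are measurable and $\pc{1},\ldots,\pc{K}$ are conditionally independent given $\g$. Hence the views are also conditionally independent given $\g$. We write
\[
\fphi_k(\g):=\E\big[\x{k}\,\big|\,\g\big],
\]
and denote by $\fphi$ the function that stacks $\fphi_1,\ldots,\fphi_K$.

For encoders $\ff_k:\R^{D_k}\to\R^F$, decoders $\fw_k:\R^F\to\R^{D_k}$, and a random vector $\gh\in\R^F$, the criterion of \cite{ks} is
\begin{equation}
\begin{aligned}
\min_{\{\ff_k\},\,\gh,\,\{\fw_k\}}\quad
&\cB:=\sum_{k=1}^K\E\big\|\x{k}-\fw_k(\gh)\big\|^2\\
\text{s.t.}\qquad
&\cR:=\sum_{k=1}^K\E\big\|\ff_k\big(\x{k}\big)-\gh\big\|^2=0,\\
&\E[\gh]=\mathbf{0}_F,\quad \E\big[\gh\gh^T\big]=\mathbf{I}_F.
\end{aligned}
\label{problem}
\end{equation}
We call a random vector \emph{white} if it satisfies the last line. Thus, $\gh$ is feasible exactly when it is white and is a function of each single view.

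The following conventions are implicit in \cite{ks}. The views are integrable, so that $\fphi$ is defined, and a \emph{solution} is a feasible point whose cost is finite and minimal. As in the proof given there, encoders and decoders range over all measurable functions. Relations between random vectors hold almost surely. A function $\fgam$ of $\g$ is \emph{nontrivial} if $\fgam(\g)$ is not constant, and \emph{invertible} if some function maps $\fgam(\g)$ back to $\g$. Remarks~\ref{rem:classes} and~\ref{rem:null} treat restricted function classes and pointwise identities.

\subsection{The Proof of Karakasis and Sidiropoulos}
\label{sec:old}

The original proof is the only one of this theorem that we know. It proceeds as follows.
\begin{enumerate}
\item The level set $\cR=0$ is described by fixing $\g$ and varying the private vectors.
\item Problem \eqref{problem} is rewritten as a problem over functions $\fgam$ of $\g$.
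\item An invertible feasible $\fgam$ is obtained by whitening $\g$.
\item The decoders are eliminated through $\E[\x{k}\,|\,\fgam(\g)]$, which at an optimum must equal $\E[\x{k}\,|\,\g]$.
\item A strict comparison of MSEs excludes constant $\fgam$.
\item The inverse of $\fphi$ is composed with the decoders.
\end{enumerate}
Step 3 assumes that the distribution of $\g$ is nonsingular, which is not among the hypotheses of the theorem. From this proof we keep the comparison with a white copy of $\g$, the use of MMSE optimality, and the final composition. Steps 1, 2, 4, and 5 give way to a single inequality, and step 3 is carried out without the extra assumption.

\subsection{Other Related Results}

Lyu et al.\ \cite{lyu} and von K\"ugelgen et al.\ \cite{vk} earlier identified a shared latent block up to an invertible map. They use other criteria and assume smooth invertible mixing. The tutorial of Karakasis and Saad \cite{tutorial} reviews identifiability conditions for nonlinear CCA and relates them to the common information of G\'acs and K\"orner and of Wyner.

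Conditional expectations given the latent vector are a familiar tool in this area. Lee et al.\ \cite{lee} use property \eqref{ci} below to explain why predicting one view from another reveals a latent label. Balestriero and LeCun \cite{bl} condition whitened encoders on a shared latent vector to study their agreement. It is also classical that a common function of two conditionally independent variables is a function of the conditioning variable. That fact could replace step 1, but it would leave the other steps in place, and we do not invoke it.

\section{Proposed Framework}

In this section, we state the two elementary facts that we use, introduce the stacked vectors, and give the theorem.

\subsection{Estimating One View From Another}

The first fact is a form of the definition of conditional independence. If $\vb$ is an integrable function of $\x{k}$ and $j\neq k$, then
\begin{equation}
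\E\big[\vb\,\big|\,\g,\x{j}\big]=\E[\vb\,|\,\g].
\label{ci}
\end{equation}
The second is the orthogonality principle. Let $\vb$ be integrable, let $\vm=\E[\vb\,|\,\vy]$, and let $\va$ be a function of $\vy$ with $\E\|\vb-\va\|^2<\infty$. Then
\begin{equation}
\E\|\vb-\va\|^2=\E\|\vb-\vm\|^2+\E\|\vm-\va\|^2.
\label{orth}
\end{equation}
This is the Pythagorean theorem for $\vb-\va$ and its orthogonal projection $\E[\vb-\va\,|\,\vy]=\vm-\va$.

With $\vy=(\g,\x{j})$, the two facts say that another view cannot estimate a function of $\x{k}$ better than $\g$ does, and that it can tie only by producing the same estimate.

\subsection{Proposed Argument}

For a feasible point of \eqref{problem}, \emph{define} $\fgam(\g):=\E[\gh\,|\,\g]$, and let
\begin{equation}
\vb_k:=\begin{bmatrix}\gh\\ \x{k}\end{bmatrix},\;\;
\va_k:=\begin{bmatrix}\gh\\ \fw_k(\gh)\end{bmatrix},\;\;
\vm_k:=\begin{bmatrix}\fgam(\g)\\ \fphi_k(\g)\end{bmatrix}.
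\label{stack}
\end{equation}
Here $\vb_k$ is the signal, $\va_k$ is an estimate of it that any other view can compute, and $\vm_k=\E[\vb_k\,|\,\g]$ is its MMSE estimate from $\g$. The top blocks of $\vb_k$ and $\va_k$ cancel, so the MSE of $\va_k$ is the $k$th term of $\cB$. At a solution, $\va_k$ ties with $\vm_k$, and therefore equals it. The two blocks of this one equation yield the following theorem, which is proved in the Appendix.

\begin{theorem}[Karakasis and Sidiropoulos \cite{ks}]
\label{main}
Let the views follow \eqref{model}, and let $(\{\ff_k\},\gh,\{\fw_k\})$ solve \eqref{problem}. Suppose that
\begin{itemize}
\item[(i)] for every $k\in[K]$, some measurable $\fu_k$ satisfies $\fu_k(\x{k})=\g$;
\item[(ii)] $\fphi_{k'}(\g)\neq\E[\x{k'}]$ for some $k'\in[K]$.
\end{itemize}
Then there is a nontrivial $\fgam:\R^F\to\R^F$ such that, for all $k\in[K]$,
\begin{equation}
\ff_k\big(\x{k}\big)=\fgam(\g),\qquad \fw_k(\fgam(\g))=\fphi_k(\g).
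\label{conclusion}
\end{equation}
If, in addition,
\begin{itemize}
\item[(iii)] $\fphi$ is an invertible function of $\g$,
\end{itemize}
then so is $\fgam$. That is, every encoder recovers $\g$ up to the same invertible transformation.
\end{theorem}

\begin{Remark}
The proof does not use (ii), because a white vector cannot be constant. What (ii) adds, through \eqref{conclusion}, is that the reconstruction of view $k'$ is nontrivial too.
\end{Remark}

\begin{Remark}
If $\g$ has a finite nonsingular covariance matrix $\boldsymbol{\Sigma}$, the Gram--Schmidt step in the Appendix can be replaced by the line $\vz:=\boldsymbol{\Sigma}^{-1/2}(\g-\E[\g])$. The step is there to cover all other distributions. For example, let $\g=(t,t)^T$ with $t$ standard normal. No affine map whitens $\g$, yet under (i) the vector $\big(t,(t^2-1)/\sqrt2\big)^T$ is feasible for \eqref{problem}.
\end{Remark}

\begin{Remark}
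\label{rem:classes}
The proof applies to any restricted classes of encoders and decoders that contain one feasible point with $\fw_k(\gh)=\fphi_k(\g)$ for all $k$, since that point supplies the upper bound. Some such condition is necessary. Let $F=1$ and $\x{k}=(g,c^{(k)})^T$, with independent standard normal latent variables. If only constant decoders are allowed, then $\hat g=\operatorname{sign}(g)$ is optimal, and it is not invertible.
\end{Remark}

\begin{Remark}
\label{rem:null}
For measurable encoders, ``almost surely'' cannot be improved to ``everywhere''. In the last example, with unrestricted decoders, the encoder $(g,c)\mapsto g$ is optimal. It remains so if its value at $(0,c)$ is changed to $c$.

The pointwise statement does follow if each $(\g,\pc{k})$ has a positive density and $\ff_k\circ\fv_k$, $\fw_k$, and $\fphi$ are continuous. By Fubini's theorem, $\fgam$ then agrees almost everywhere with the continuous function $\ff_1(\fv_1(\cdot,\mathbf{c}_0))$ for some $\mathbf{c}_0$. For this version of $\fgam$, the identities \eqref{conclusion} hold on a dense set of latent values, and hence everywhere.
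\end{Remark}

\subsection{The Penalized Formulation}

The algorithm of \cite{ks} does not solve \eqref{problem} directly. It minimizes $(1-\lambda)\cR+\lambda\cQ$ over encoders, decoders, and white $\gh$, where
\[
\cQ:=\frac{1}{K-1}\sum_{k=1}^K\sum_{j\neq k}\E\big\|\x{k}-\fw_k\big(\ff_j(\x{j})\big)\big\|^2.
\]
This problem is introduced there as an approximation of \eqref{problem}. The same tools show that it is exact at the population level, so that Theorem~\ref{main} applies to its solutions as well.

\begin{corollary}
\label{cor}
Let the views follow \eqref{model} and be square integrable. If (i) holds and \eqref{problem} is feasible, then for every $\lambda\in(0,1)$ the penalized problem and \eqref{problem} have the same nonempty set of solutions.
\end{corollary}

\section{Conclusions}

We gave a short proof of the identifiability theorem of \cite{ks}. Once the representation is appended to the view being reconstructed, the absence of private information and the recovery of the common information come from the two blocks of one equation. No description of the feasible set and no reduced problem are needed. Like the original theorem, our results concern global solutions at the population level.

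\appendix

\section*{Proof of Theorem 1}

\begin{proof}
Let $\fgam$, $\vb_k$, $\va_k$, and $\vm_k$ be as in \eqref{stack}. We compare the cost $\cB$ of the given solution with
\[
\cB_0:=\sum_{k=1}^K\E\big\|\x{k}-\fphi_k(\g)\big\|^2.
\]

\emph{Lower bound.} For each $k$, pick $j\neq k$. Since $\gh=\ff_k(\x{k})=\ff_j(\x{j})$, the vector $\vb_k$ is a function of $\x{k}$, and $\va_k$ is a function of $\x{j}$. By \eqref{ci}, $\E[\vb_k\,|\,\g,\x{j}]=\vm_k$. Applying \eqref{orth} and dropping the top block of $\vb_k-\vm_k$, we get
\begin{equation}
\cB=\sum_{k=1}^K\E\|\vb_k-\va_k\|^2\;\geq\;\cB_0+\sum_{k=1}^K\E\|\vm_k-\va_k\|^2.
\label{key}
\end{equation}

\emph{Upper bound.} Apply the Gram--Schmidt process in $L^2$, skipping dependent entries, to the list
\[
1,\;\arctan\g[1],\ldots,\arctan\g[F],\;\gh[1],\ldots,\gh[F].
\]
There are at least $F+1$ outputs, because $1,\gh[1],\ldots,\gh[F]$ are orthonormal. Call the first $F+1$ of them $1,\vz[1],\ldots,\vz[F]$. Then $\vz$ is white. It is a function of each single view, since every entry of the list is, by (i) and the feasibility of $\gh$. Hence $\vz$ is feasible. These $F+1$ outputs span a space containing the first $F+1$ entries of the list, so $\g=\boldsymbol{h}(\vz)$, where $\boldsymbol{h}$ is an affine map followed by the entrywise tangent (set to zero at its poles). With the decoders $\fphi_k\circ\boldsymbol{h}$, the cost of $\vz$ is $\cB_0$. By optimality, $\cB\leq\cB_0$.

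\emph{Conclusion.} As $\cB$ is finite, \eqref{key} now forces $\va_k=\vm_k$ for all $k$, which is \eqref{conclusion}. The function $\fgam$ is nontrivial because $\fgam(\g)=\gh$ is white. Under (iii), let $\fpsi(\fphi(\g))=\g$, and let $\fw$ stack the decoders. Then
\[
(\fpsi\circ\fw)(\fgam(\g))=\fpsi(\fphi(\g))=\g,
\]
so $\fgam$ is invertible.
\end{proof}

\section*{Proof of Corollary 1}

\begin{proof}
Apply \eqref{ci} and \eqref{orth} with $\vb=\x{k}$ and $\va=\fw_k(\ff_j(\x{j}))$ to each finite term of $\cQ$. This gives $\cQ\geq\cB_0$ for all encoders and decoders. Moreover, $\cQ=\cB$ whenever $\cR=0$. The construction of $\vz$ above used only (i) and the feasibility of $\gh$, so some point with a white representation has $\cR=0$ and $\cQ=\cB_0<\infty$. The solutions of either problem are therefore exactly the points with these properties.
\end{proof}

\begin{thebibliography}{9}

\bibitem{hotelling}
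H.~Hotelling, ``Relations between two sets of variates,'' \emph{Biometrika}, vol.~28, pp.~321--377, 1936.

\bibitem{andrew}
G.~Andrew, R.~Arora, J.~Bilmes, and K.~Livescu, ``Deep canonical correlation analysis,'' in \emph{Proc. ICML}, 2013.

\bibitem{benton}
A.~Benton, H.~Khayrallah, B.~Gujral, D.~A. Reisinger, S.~Zhang, and R.~Arora, ``Deep generalized canonical correlation analysis,'' arXiv:1702.02519, 2017.

\bibitem{ks}
P.~A. Karakasis and N.~D. Sidiropoulos, ``Revisiting deep generalized canonical correlation analysis,'' arXiv:2312.13455, 2023.

\bibitem{lyu}
Q.~Lyu, X.~Fu, W.~Wang, and S.~Lu, ``Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective,'' in \emph{Proc. ICLR}, 2022, arXiv:2106.07115.

\bibitem{vk}
J.~von K\"ugelgen, Y.~Sharma, L.~Gresele, W.~Brendel, B.~Sch\"olkopf, M.~Besserve, and F.~Locatello, ``Self-supervised learning with data augmentations provably isolates content from style,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2106.04619.

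\bibitem{tutorial}
P.~A. Karakasis and W.~Saad, ``From common information to canonical correlation analysis and beyond: Bridging information theory, signal processing, and machine learning,'' arXiv:2610.28978, 2026.

\bibitem{lee}
J.~D. Lee, Q.~Lei, N.~Saunshi, and J.~Zhuo, ``Predicting what you already know helps: Provable self-supervised learning,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2008.01064.

\bibitem{bl}
R.~Balestriero and Y.~LeCun, ``Proving and improving the Platonic representation hypothesis with JEPAs,'' arXiv:2610.39302, 2026, App.~A.4.

\end{thebibliography}

\end{document}
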